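\documentclass[12pt]{amsart}

\usepackage[text={400pt,660pt},centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\bar}{\overline}

\begin{document}

\title[Fractional moments for rank-one estimation]{Fractional moments and the Hamilton-Jacobi limit of rank-one estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

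\begin{abstract}
We give a short proof that the free energy of rank-one matrix estimation converges to the solution of a Hamilton-Jacobi equation. Both tails of the free energy are bounded by applying one Gaussian comparison inequality to fractional powers of the partition function. This identifies the limit and controls the fluctuations at the same time, with a rate that is optimal up to a logarithm. A separate argument, also based on fractional moments, covers tensors of every order.
\end{abstract}

\maketitle

\section{Motivation}

Mourrat \cite{M1} proved that the free energy of rank-one matrix estimation converges, locally uniformly and in mean square, to the viscosity solution of a Hamilton-Jacobi equation. The purpose of this note is to obtain this theorem from a single Gaussian interpolation, with no preliminary concentration estimate for the overlap or for the free energy.

\smallskip

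The argument is modeled on a classical treatment of the Curie-Weiss free energy
\begin{equation*}
\mathsf F_N(t,h) := \frac 1 N \log \sum_{\sigma \in \{\pm 1\}^N} 2^{-N} e^{N (t m^2 + h m)}, \qquad m := \frac 1 N \sum_{i=1}^N \sigma_i .
\end{equation*}
The parabola $m^2$ lies above each of its tangents $2qm - q^2$, and it is always within $1/N$ of a tangent with $q \in N^{-1/2}\Z \cap [-1,1]$. Once the parabola is replaced by a tangent, the sum over $\sigma$ factorizes. Using one tangent for the lower bound, and summing over the grid for the upper bound, we find for $t \ge 0$ that
\begin{equation*}
0 \le \mathsf F_N(t,h) - \sup_{q \in \R} \left( \log \cosh (h+2tq) - tq^2 \right) \le \frac{t + \log (3\sqrt N)}{N}.
\end{equation*}

Disorder creates two obstacles. The parabola now also appears in the covariance of a Gaussian field, and the expected logarithm of a sum is not controlled by the expected logarithms of its terms. Gaussian comparison deals with the first obstacle. The second one disappears if we replace $\log Z$ by a small power $Z^\theta$ of the partition function, because
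\begin{equation}
\label{e.subadd}
\E \Big( \sum_j Z_j \Big)^\theta \le \sum_j \E Z_j^\theta \qquad (Z_j \ge 0, \ 0 \le \theta \le 1).
\end{equation}
In an inference problem, the partition function is moreover a likelihood ratio. A change of measure therefore turns its moment of order $-\theta$ into a moment of order $1-\theta$, and the same comparison applies again. We thus bound $\E Z^\theta$ and $\E Z^{-\theta}$, and these two bounds determine $\log Z$ with high probability.

\section{The model and the main results}
\label{s.results}

Fix $K \ge 1$ and a probability measure $P$ on $[-K,K]$. The signal $\bar x \in \R^N$ has law $P_N := P^{\otimes N}$. The noise consists of a matrix $W = (W_{ij})_{1 \le i,j \le N}$ and a vector $z = (z_i)_{1 \le i \le N}$, whose entries are standard Gaussians, independent of one another and of $\bar x$. Given $t,h \ge 0$, one observes
\begin{equation*}
Y := \left( \sqrt{t/N} \, \bar x \, \bar x^{\mathsf t} + W, \ \sqrt h \, \bar x + z \right).
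\end{equation*}
The posterior law of the signal is the Gibbs measure of the energy
\begin{equation*}
H_N(t,h,x) := U_{t,h}(x) + \frac t N (x \cdot \bar x)^2 + h \, x \cdot \bar x,
\end{equation*}
where we have isolated the part that does not involve the signal,
\begin{equation*}
U_{t,h}(x) := \sqrt{\frac t N} \, x \cdot W x - \frac{t}{2N} |x|^4 + \sqrt h \, z \cdot x - \frac h 2 |x|^2 .
\end{equation*}
The partition function and the free energy are
\begin{equation*}
Z_N(t,h) := \int e^{H_N(t,h,x)} \, \d P_N(x), \qquad F_N(t,h) := \frac 1 N \log Z_N(t,h).
\end{equation*}
We write $\psi(h) := \E F_1(0,h)$, and define $f$ by the Hopf-Lax formula
\begin{equation}
\label{e.f}
f(t,h) := \sup_{q \ge 0} \left( \psi(h+2tq) - \frac{tq^2}{2} \right).
\end{equation}
The following is \cite[Theorem~2.1]{M1}, with the addition of a rate. As in \cite{M1}, uniqueness is understood among functions that are uniformly Lipschitz in $h$.

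\begin{theorem}[Hamilton-Jacobi limit]
\label{t.main}
The function $f$ is the unique viscosity solution of
\begin{equation}
\label{e.hj}
\left\{
\begin{aligned}
\partial_t f - 2 (\partial_h f)^2 & = 0 \quad && \text{in } (0,\infty)^2, \\
- \partial_h f & = 0 \quad && \text{on } (0,\infty) \times \{0\},
\end{aligned}
\right.
\end{equation}
such that $f(0,\cdot) = \psi$. For each $M \ge 1$, there is a constant $C < \infty$ such that, for all $N \ge 2$,
\begin{equation*}
\E \Big[ \sup_{[0,M]^2} (F_N - f)^2 \Big] \le \frac{C \log N}{N}.
\end{equation*}
\end{theorem}

Only the logarithm could be improved in general, since $F_N(0,h)$ is an average of $N$ independent copies of $F_1(0,h)$. The theorem follows by a union bound from the next estimate, which is centered at the limit $f$ and not at the mean of~$F_N$.

\begin{proposition}[Two-sided moment bound]
\label{p.moment}
For each $M \ge 1$, there is a constant $C < \infty$ such that, for all $N \ge 1$, $\theta \in [-1,1]$ and $(t,h) \in [0,M]^2$,
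\begin{equation*}
\E \exp \big( \theta N (F_N - f)(t,h) \big) \le C \sqrt N \exp (C N \theta^2).
\end{equation*}
\end{proposition}

The limit of $\E F_N$ has been computed in several ways. The lower bound was obtained in \cite{KXZ} from Guerra's interpolation \cite{Gue} and the Nishimori identity. The upper bound has been proved by message passing \cite{DAM,Bar}, by the cavity method \cite{LM}, by adaptive interpolation \cite{BM}, and by Hamilton-Jacobi techniques \cite{M1,M2,CMX,DM}. Finer corrections to the mean are studied in~\cite{EKJ}.

\smallskip

The shortest proof that we know of, and the closest to ours, is that of El~Alaoui and Krzakala \cite{EK}. We borrow from it the idea of splitting the partition function according to the overlap with the signal and applying a replica-symmetric bound to each piece. Their proof uses one interpolation for each of the two bounds, two concentration arguments to exchange a maximum with an expectation, and a further interpolation, between priors, to handle negative overlaps. It concerns the mean, so the convergence in Theorem~\ref{t.main} would require in addition a uniform concentration estimate for $F_N$. Here one interpolation gives both bounds, \eqref{e.subadd} replaces the two concentration arguments, H\"older's inequality handles negative overlaps, and the fluctuations of $F_N$ need no separate treatment.

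\smallskip

The tools themselves are old. Lemma~\ref{l.compare} below is a case of Kahane's convexity inequality \cite{Kah}, and its combination with a change of measure and with \eqref{e.subadd} is familiar from the theory of Gaussian multiplicative chaos. For spin glasses, Talagrand \cite{Tal} applied Guerra's interpolation to real moments of the partition function; see also \cite{Pan}, and \cite{AL,CGKLM} for recent uses of such moments. To our knowledge, they have not been used before to prove Theorem~\ref{t.main}.

\smallskip

Proposition~\ref{p.moment} is proved in Section~\ref{s.moment}, and Theorem~\ref{t.main} in Section~\ref{s.conv}. Section~\ref{s.tensor} treats tensors, and is not needed for Theorem~\ref{t.main}. The appendix contains the standard verification that the Hopf-Lax formula gives the unique viscosity solution. Constants denoted by $C$ may change from line to line, and depend only on $K$ and $M$ (and on the order of the tensor in Section~\ref{s.tensor}).

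\section{Gaussian comparison and moment bounds}
\label{s.moment}

We begin with two identities. Let
\begin{equation*}
L_N(t,h) := \int e^{U_{t,h}(x)} \, \d P_N(x).
\end{equation*}
This is a function of $(W,z)$, and $Z_N(t,h)$ is the same function evaluated at $Y$. Conditionally on $\bar x$, the vector $Y$ is a shifted standard Gaussian, whose density with respect to the law of $(W,z)$ is $e^{U_{t,h}(\bar x)}$. Averaging over $\bar x$, we see that $Y$ has density $L_N(t,h)$ with respect to that law. In particular, $\E L_N = 1$ and
\begin{equation}
\label{e.tilt}
\E Z_N^\theta = \E L_N^{1+\theta} \quad (\theta \in \R), \qquad \E \log Z_N = \E [L_N \log L_N].
\end{equation}

Next, let $\mu$ be a deterministic, finite and nonzero measure on $[-K,K]^N$, and set
\begin{equation*}
S(t,h) := \int e^{U_{t,h}(x)} \, \d \mu(x).
\end{equation*}
We denote by $\la \cdot \ra$ the average over independent samples $x,x'$ from the probability measure $S^{-1} e^{U_{t,h}} \, \d \mu$, and by $R := x \cdot x'/N$ their overlap. If $g(s) = s^a$ with $a \in \R$, or if $g(s) = s \log s$, then
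\begin{equation}
\label{e.heat}
\partial_t \E g(S) = \frac N 2 \E \big[ S^2 g''(S) \la R^2 \ra \big], \qquad
\partial_h \E g(S) = \frac N 2 \E \big[ S^2 g''(S) \la R \ra \big].
\end{equation}
Indeed, for $h > 0$,
\begin{equation*}
\partial_h \E g(S) = \int \E \left[ g'(S) \, e^{U_{t,h}(x)} \left( \frac{z \cdot x}{2 \sqrt h} - \frac{|x|^2}{2} \right) \right] \d \mu(x).
\end{equation*}
When we integrate by parts in $z$, the derivative of $e^{U_{t,h}(x)}$ cancels the term $-|x|^2/2$, and the derivative of $g'(S)$ gives the stated expression. The computation in $t$ is the same, with $W$ in place of $z$. Since $\log S$ grows at most linearly in $(W,z)$, all these operations are legitimate, and both identities extend by continuity to $[0,\infty)^2$.

\smallskip

With $N = 1$ and $\mu = P$, these identities give $\psi'(h) = \frac 1 2 \E [L_1(0,h) \la x \ra^2]$, so
\begin{equation}
\label{e.psi}
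0 \le \psi' \le K^2/2.
\end{equation}
The expression maximized in \eqref{e.f} is therefore nonincreasing for $q \ge K^2$. Hence the supremum is attained in $[0,K^2]$, and $f$ is Lipschitz.

\begin{lemma}[Comparison with a tangent]
\label{l.compare}
For all $a \in [0,1]$ and $t,h,q \ge 0$,
\begin{equation*}
\E \, S(t,h)^a \le \exp \left( a(1-a) \frac{Ntq^2}{2} \right) \E \, S(0,h+2tq)^a.
\end{equation*}
\end{lemma}

\begin{proof}
For $s \in [0,t]$, let $\varphi(s) := \E \, S(t-s,h+2sq)^a$. By \eqref{e.heat} and the inequality $R^2 - 2qR \ge -q^2$,
\begin{equation*}
\varphi'(s) = a(1-a) \frac N 2 \, \E \big[ S^a \la R^2 - 2qR \ra \big] \ge - a(1-a) \frac{Nq^2}{2} \, \varphi(s).
\end{equation*}
It remains to integrate $\varphi'/\varphi$ over $[0,t]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.moment}]
We fix $\theta \in [0,1]$, and bound the moments of order $-\theta$ and $\theta$ in turn. For $q \in [0,K^2]$, we write $r_q := h + 2tq$.

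\smallskip

\emph{Step 1: the case $t = 0$.} Let $0 \le r \le M(1+2K^2)$. The variable $\log Z_N(0,r)$ is a sum of $N$ independent copies of $F_1(0,r)$, which has mean $\psi(r)$ and is bounded in absolute value by $C(1+|z_1|)$. From $e^u \le 1 + u + u^2 e^{|u|}$, we get
\begin{equation}
\label{e.scalar}
\E Z_N(0,r)^{\pm \theta} \le \big( 1 \pm \theta \psi(r) + C \theta^2 \big)^N \le e^{\pm \theta N \psi(r) + CN\theta^2}.
\end{equation}

\smallskip

\emph{Step 2: negative moments.} Let $q \in [0,K^2]$ attain the supremum in \eqref{e.f}. We apply Lemma~\ref{l.compare} with $\mu = P_N$ and $a = 1-\theta$, and rewrite both sides using \eqref{e.tilt}. Together with \eqref{e.scalar}, this gives
\begin{equation*}
\E Z_N(t,h)^{-\theta} \le e^{\theta N t q^2/2} \, \E Z_N(0,r_q)^{-\theta} \le e^{-\theta N f(t,h) + CN\theta^2}.
\end{equation*}

\smallskip

\emph{Step 3: positive moments.} Let $Q := N^{-1/2} \Z \cap [0,K^2]$. For every $x$ in $[-K,K]^N$, some $q \in Q$ is within $N^{-1/2}$ of $|x \cdot \bar x|/N$, and for this $q$,
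\begin{equation*}
\frac t N (x \cdot \bar x)^2 + h \, x \cdot \bar x \le r_q \, |x \cdot \bar x| - Ntq^2 + t.
\end{equation*}
It follows that
\begin{equation*}
Z_N(t,h) \le e^t \sum_{q \in Q} \sum_{\pm} e^{-Ntq^2} \int e^{U_{t,h}(x) \pm r_q x \cdot \bar x} \, \d P_N(x).
\end{equation*}
We use \eqref{e.subadd}, and then apply Lemma~\ref{l.compare} to each term, conditionally on $\bar x$, with $a = \theta$ and $\d \mu = e^{\pm r_q x \cdot \bar x} \, \d P_N$. Writing $\ell_q(z)$ for $L_N(0,r_q)$ viewed as a function of $z$, we obtain
\begin{equation*}
\E Z_N(t,h)^\theta \le e^t \sum_{q \in Q} \sum_{\pm} e^{-\theta Ntq^2/2} \, \E \, \ell_q(z \pm \sqrt{r_q} \, \bar x)^\theta.
\end{equation*}
The vector $z \pm \sqrt{r_q} \, \bar x$ has density $\ell_q(\pm \, \cdot)$ with respect to the law of $z$. By H\"older's inequality and the symmetry of $z$,
\begin{equation*}
\E \, \ell_q(z \pm \sqrt{r_q} \, \bar x)^\theta = \E \big[ \ell_q(\pm z) \, \ell_q(z)^\theta \big] \le \E \, \ell_q(z)^{1+\theta} = \E Z_N(0,r_q)^\theta.
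\end{equation*}
In view of \eqref{e.scalar} and \eqref{e.f}, each term of the double sum is thus at most $e^{\theta N f(t,h) + CN\theta^2}$. There are at most $4K^2 \sqrt N$ terms, so the proof is complete.
\end{proof}

\section{Uniform convergence to the viscosity solution}
\label{s.conv}

The notion of solution is that of \cite{M1}.

\begin{definition}
\label{d.visc}
A continuous function $u$ on $[0,\infty)^2$ is a \emph{viscosity subsolution} of \eqref{e.hj} if, whenever $\phi$ is smooth and $u - \phi$ has a local maximum at a point of $(0,\infty) \times [0,\infty)$, we have at this point
\begin{equation*}
\partial_t \phi - 2 (\partial_h \phi)^2 \le 0, \qquad \text{or else} \qquad h = 0 \ \text{ and } \ -\partial_h \phi \le 0.
\end{equation*}
\emph{Supersolutions} are defined with local minima and with both inequalities reversed. A \emph{viscosity solution} is a function with both properties.
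\end{definition}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The first assertion is the case $p = 2$ of Proposition~\ref{p.visc} in the appendix. For the second, let $G$ be the square grid of mesh $M N^{-2}$ in $[0,M]^2$, and let $X := \max_G |F_N - f|$. We sum the bound of Proposition~\ref{p.moment} over the points of $G$ and over the exponents $\pm \theta$, where $\theta := (N^{-1} \log N)^{1/2}$. This gives a constant $C_0$ such that $\E e^{\theta N X} \le N^{C_0}$ for all $N \ge 2$. Hence
\begin{equation*}
\P [ \theta N X \ge C_0 \log N + u ] \le e^{-u} \qquad (u \ge 0),
\end{equation*}
and so $\E X^2 \le C N^{-1} \log N$.

If $(t,h)$ and $(t',h')$ belong to the same cell of the grid, then $|\sqrt t - \sqrt{t'}|$ and $|\sqrt h - \sqrt{h'}|$ are at most $\sqrt M / N$. Bounding the variation of $H_N$ term by term, we get
\begin{equation*}
|F_N(t,h) - F_N(t',h')| \le \frac C N \Big( 1 + N^{-3/2} \sum_{i,j=1}^N |W_{ij}| + N^{-1} \sum_{i=1}^N |z_i| \Big).
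\end{equation*}
The right side does not depend on the cell, and its second moment is at most $C/N$. Since $f$ is Lipschitz, the theorem follows.
\end{proof}

\section{Tensors of arbitrary order}
\label{s.tensor}

Fix an integer $p \ge 1$, let $W$ be a tensor of order $p$ with independent standard Gaussian entries, and redefine
\begin{align*}
U_{t,h}(x) & := \sqrt{t N^{1-p}} \, W : x^{\otimes p} - \frac t 2 N^{1-p} |x|^{2p} + \sqrt h \, z \cdot x - \frac h 2 |x|^2, \\
H_N(t,h,x) & := U_{t,h}(x) + t N^{1-p} (x \cdot \bar x)^p + h \, x \cdot \bar x.
\end{align*}
The quantities $Z_N$, $F_N$ and $L_N$ are redefined accordingly, while $\psi$ is unchanged. The identities \eqref{e.tilt} and \eqref{e.heat} still hold, with $R^p$ in place of $R^2$. The candidate limit is now, with the convention $0^0 = 1$,
\begin{equation}
\label{e.fp}
f(t,h) := \sup_{q \ge 0} \left( \psi(h + p t q^{p-1}) - \frac{p-1}{2} \, t q^p \right).
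\end{equation}
By \eqref{e.psi}, the supremum is again attained in $[0,K^2]$, and $f$ is Lipschitz and nondecreasing in $h$. The next result is a quantitative form of \cite[Theorem~5.1]{M1}. The limit of the mean was first identified in \cite{Les}.

\begin{theorem}[Hamilton-Jacobi limit for tensors]
\label{t.tensor}
The function $f$ in \eqref{e.fp} is the unique viscosity solution of
\begin{equation}
\label{e.hjp}
\left\{
\begin{aligned}
\partial_t f - 2^{p-1} (\partial_h f)^p & = 0 \quad && \text{in } (0,\infty)^2, \\
- \partial_h f & = 0 \quad && \text{on } (0,\infty) \times \{0\},
\end{aligned}
\right.
\end{equation}
such that $f(0,\cdot) = \psi$. For each $M \ge 1$, there is a constant $C < \infty$ such that, for all $N \ge 2$,
\begin{equation*}
\E \Big[ \sup_{[0,M]^2} (F_N - f)^2 \Big] \le C N^{-2/3}.
\end{equation*}
\end{theorem}

For odd $p \ge 3$, the function $R^p$ is not convex on $\R$, and the proof of Lemma~\ref{l.compare} breaks down. We use fractional moments in another way, this time together with standard concentration inequalities. For $\theta \in (0,1]$, set
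\begin{equation*}
\Phi(t,h) := \frac{1}{N \theta (1+\theta)} \log \E Z_N(t,h)^\theta.
\end{equation*}
The approximate equation satisfied by $\E F_N$ in \cite{M1} contains an error term involving the fluctuations of $\partial_h F_N$. The one satisfied by $\Phi$ has no such term.

\begin{proposition}[A closed differential inequality]
\label{p.closed}
On $[0,\infty)^2$, we have $0 \le \partial_h \Phi \le K^2/2$, $\partial_h^2 \Phi \ge 0$, and
\begin{equation*}
\left| \partial_t \Phi - 2^{p-1} (\partial_h \Phi)^p \right| \le \frac{C}{N \theta} \, \partial_h^2 \Phi.
\end{equation*}
\end{proposition}

\begin{proof}
Take $\mu = P_N$, let $x^1, \ldots, x^4$ be independent samples under $\la \cdot \ra$, and write $R_{ij} := x^i \cdot x^j / N$. Let $n := 1+\theta$ and $\nu(\cdot) := \E [L_N^n \la \cdot \ra] / \E L_N^n$. By \eqref{e.tilt} and \eqref{e.heat},
\begin{equation*}
2 \partial_t \Phi = \nu(R_{12}^p), \qquad m := 2 \partial_h \Phi = \nu(R_{12}).
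\end{equation*}
Since $\la R_{12} \ra = |\la x \ra|^2/N$, we have $0 \le m \le K^2$. To differentiate $m$, we write
\begin{equation*}
\E [L_N^n \la R_{12} \ra] = \iint R_{12} \, \E \big[ L_N^{n-2} e^{U_{t,h}(x^1) + U_{t,h}(x^2)} \big] \, \d P_N(x^1) \, \d P_N(x^2),
\end{equation*}
and integrate by parts as for \eqref{e.heat}. This yields
\begin{multline*}
\frac{\partial_h m}{N} = \nu(R_{12}^2) + 2(n-2) \, \nu(R_{12} R_{13}) \\
+ \frac{(n-2)(n-3)}{2} \, \nu(R_{12} R_{34}) - \frac{n(n-1)}{2} \, m^2.
\end{multline*}
(Such combinations are familiar from replica computations \cite{AT}.) The right side equals $V_1 + 2\theta V_2 + \frac 1 2 \theta(1+\theta) V_3$, where
\begin{align*}
V_1 & := \nu(R_{12}^2 - 2 R_{12} R_{13} + R_{12} R_{34}) = N^{-2} \, \nu \big( ((x^1 - \la x \ra) \cdot (x^2 - \la x \ra))^2 \big), \\
V_2 & := \nu(R_{12} R_{13} - R_{12} R_{34}) = N^{-2} \, \nu \big( ((x^1 - \la x \ra) \cdot \la x \ra)^2 \big), \\
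V_3 & := \nu(R_{12} R_{34}) - m^2 = \nu \big( (\la R_{12} \ra - m)^2 \big).
\end{align*}
These three quantities are nonnegative, and $V_1 + 2V_2 + V_3 = \nu((R_{12} - m)^2)$. Therefore
\begin{equation*}
\partial_h m \ge \frac{N \theta}{2} \, \nu \big( (R_{12} - m)^2 \big).
\end{equation*}
Finally, $|\nu(R_{12}^p) - m^p| \le C \nu((R_{12} - m)^2)$ by Taylor's formula around $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.tensor}]
The first assertion is Proposition~\ref{p.visc}. We prove the second one in two steps, with $\theta := N^{-1/3}$.

\smallskip

\emph{Step 1: reduction to $\Phi$.} We use two standard bounds \cite[Theorems~5.5 and~6.2]{BLM}. An $\ell$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\E e^{\lambda (g - \E g)} \le e^{\lambda^2 \ell^2/2}$ for all $\lambda \in \R$. A function $g$ of $N$ independent variables that changes by at most $c$ when one of them is modified satisfies $\E e^{\lambda (g - \E g)} \le e^{\lambda^2 N c^2/8}$.

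For bounded $(t,h)$, the function $F_N$ is $C N^{-1/2}$-Lipschitz in $(W,z)$, and modifying one coordinate of $\bar x$ changes it by at most $C/N$. Applying the first bound conditionally on $\bar x$, and then the second, we get
\begin{equation*}
\E e^{\lambda N (F_N - \E F_N)} \le e^{C N \lambda^2} \qquad (\lambda \in \R).
\end{equation*}
The argument of Section~\ref{s.conv}, with mesh $M N^{-2p}$, then bounds the second moment of $\sup_{[0,M]^2} |F_N - \E F_N|$ by $C N^{-1} \log N$. Taking $\lambda = \theta$ and using Jensen's inequality, we also have
\begin{equation*}
\E F_N \le (1+\theta) \Phi \le \E F_N + C \theta.
\end{equation*}
Since $\Phi$ vanishes at the origin and has bounded first derivatives, we deduce that $|\Phi - \E F_N| \le C \theta$ on bounded sets. In particular, $|\Phi(0,\cdot) - \psi| \le C\theta$ on bounded sets, and it suffices to show that $|\Phi - f| \le C \theta$ on $[0,M]^2$.

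\smallskip

\emph{Step 2: integration along curves.} This step follows the adaptive interpolation of \cite{BM}. Fix $(t,h) \in [0,M]^2$, and recall that $m = 2 \partial_h \Phi$. For $y \in [h,h+\theta]$, we consider the curve on $[0,t]$ defined by $\gamma_y(0) = y$ and $\gamma_y' = p q^{p-1}$, for two choices of $q$:
\begin{itemize}
\item[(a)] $q \in [0,K^2]$ is a constant that attains the supremum defining $f(t,h)$;
\item[(b)] $q(s) = m(t-s,\gamma_y(s))$.
\end{itemize}
The differential equation in (b) is well posed, since $m$ and $\partial_h m$ are continuous and, for fixed $N$, bounded. Evaluating $m$ at $(t-s,\gamma_y(s))$, we set
\begin{equation*}
I(y) := \psi(\gamma_y(t)) + \frac 1 2 \int_0^t \left( m^p - p q^{p-1} m \right) \d s.
\end{equation*}
We differentiate $\Phi(t-s,\gamma_y(s))$ in $s$ and use Proposition~\ref{p.closed} to get
\begin{equation*}
|\Phi(t,y) - I(y)| \le C \theta + \frac{C}{N\theta} \int_0^t \partial_h m(t-s,\gamma_y(s)) \, \d s.
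\end{equation*}
In both cases $\partial_y \gamma_y(s) \ge 1$; in case (b), this is because $m \ge 0$ and $\partial_h m \ge 0$. Consequently,
\begin{equation*}
\int_h^{h+\theta} \partial_h m(t-s,\gamma_y(s)) \, \d y \le \int_h^{h+\theta} \partial_y \big[ m(t-s,\gamma_y(s)) \big] \, \d y \le K^2.
\end{equation*}
Averaging over $y$ and using that $\partial_h \Phi$ is bounded, we obtain
\begin{equation*}
\left| \Phi(t,h) - \frac 1 \theta \int_h^{h+\theta} I(y) \, \d y \right| \le C \theta + \frac{C}{N \theta^2} \le C \theta.
\end{equation*}
In case (a), we have $m^p - p q^{p-1} m \ge -(p-1) q^p$ because $m \ge 0$, and therefore $I(y) \ge f(t,h)$. In case (b), we have $m = q$, so the inequality \eqref{e.path} below gives $I(y) \le f(t,y) \le f(t,h) + C \theta$. This proves that $|\Phi - f|(t,h) \le C\theta$.
\end{proof}

\appendix

\section{The Hopf-Lax formula and uniqueness}

The arguments of this appendix are classical \cite{CIL,Eva}, and use nothing about $\psi$ beyond \eqref{e.psi}. Viscosity solutions of \eqref{e.hjp} are defined as in Definition~\ref{d.visc}, with the nonlinearity $\mathsf H(b) := 2^{p-1} b^p$. For $p = 2$, formula \eqref{e.fp} is \eqref{e.f} and equation \eqref{e.hjp} is \eqref{e.hj}.

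\begin{proposition}
\label{p.visc}
The function $f$ in \eqref{e.fp} is the unique viscosity solution of \eqref{e.hjp} that equals $\psi$ at $t = 0$ and is uniformly Lipschitz in $h$.
\end{proposition}

\begin{proof}
We already know that $f$ is Lipschitz and nondecreasing in $h$, and clearly $f(0,\cdot) = \psi$. For every bounded measurable $q : [0,t] \to [0,\infty)$, we have
\begin{equation}
\label{e.path}
\psi \left( h + p \int_0^t q^{p-1} \right) - \frac{p-1}{2} \int_0^t q^p \le f(t,h).
\end{equation}
Indeed, by Jensen's inequality, replacing $q$ by a constant with the same value of $\int_0^t q^{p-1}$ can only increase the left side. Now fix $t > 0$, $h \ge 0$ and a constant $q \ge 0$. Applying \eqref{e.path} to functions that equal $q$ on $[0,s]$ and are constant afterwards, we get for $s \in (0,t)$ that
\begin{equation}
\label{e.dpp}
f(t-s, h + p s q^{p-1}) - f(t,h) \le \frac{p-1}{2} \, s q^p.
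\end{equation}
Equality holds if $q$ attains the supremum defining $f(t,h)$, as one sees by using the same $q$ in the supremum defining the first term.

\smallskip

\emph{Step 1: $f$ is a subsolution.} Suppose that $f - \phi$ has a local maximum at $(t,h)$, and let $b := \partial_h \phi(t,h)$. The monotonicity of $f$ gives $b \ge 0$. We choose $q$ so that \eqref{e.dpp} is an equality and let $s \to 0$, to find
\begin{equation*}
2 \partial_t \phi(t,h) \le 2b \, p q^{p-1} - (p-1) q^p \le (2b)^p = 2 \mathsf H(b).
\end{equation*}

\smallskip

\emph{Step 2: $f$ is a supersolution.} Suppose that $f - \phi$ has a local minimum at $(t,h)$, and let $b := \partial_h \phi(t,h)$. If $h > 0$, then $b \ge 0$ by monotonicity. If $h = 0$ and $b \le 0$, the boundary alternative holds. We may thus assume that $b \ge 0$ and take $q = 2b$ in \eqref{e.dpp}. Letting $s \to 0$ gives
\begin{equation*}
2 \partial_t \phi(t,h) \ge 2b \, p q^{p-1} - (p-1) q^p = 2 \mathsf H(b).
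\end{equation*}

\smallskip

\emph{Step 3: uniqueness.} Let $u$ and $v$ be two solutions that agree at $t = 0$ and are $B$-Lipschitz in $h$, and let $\lambda$ be the Lipschitz constant of $\mathsf H$ on $[-B,B]$. Suppose that $u > v$ at some point $(t_0,h_0)$. Fix $T > t_0$, and set
\begin{equation*}
\rho(t,h) := \varepsilon \left( e^{\lambda t} \cosh(h-1) + \frac{1}{T-t} \right),
\end{equation*}
where $\varepsilon > 0$ is small enough that $\eta := (u - v - 2\rho)(t_0,h_0) > 0$. Note that $\partial_t \rho > \lambda |\partial_h \rho|$ and $\partial_h \rho(\cdot,0) < 0$. For $\alpha > 0$, consider the function
\begin{equation*}
(u - \rho)(t,h) - (v + \rho)(t',h') - \frac{(t-t')^2 + (h-h')^2}{2\alpha}
\end{equation*}
on $([0,T) \times [0,\infty))^2$. Since $u$ and $v$ grow at most linearly in $h$, it attains a maximum, of value at least $\eta$, in a compact set independent of $\alpha$. At a maximizer, the distance between $(t,h)$ and $(t',h')$ tends to zero with $\alpha$. Since $u$ and $v$ are continuous and agree at time zero, we have $t,t' > 0$ for small $\alpha$.

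Freezing either pair of variables produces a test function for $u$ at $(t,h)$ and one for $v$ at $(t',h')$, with respective $h$-derivatives
\begin{equation*}
b := \frac{h-h'}{\alpha} + \partial_h \rho(t,h), \qquad b' := \frac{h-h'}{\alpha} - \partial_h \rho(t',h').
\end{equation*}
If $h = 0$ then $b < 0$, and if $h' = 0$ then $b' > 0$. The boundary alternatives of Definition~\ref{d.visc} are therefore excluded. These signs and the Lipschitz bound also give $|b|,|b'| \le B$. Subtracting the two viscosity inequalities, we obtain
\begin{equation*}
\partial_t \rho(t,h) + \partial_t \rho(t',h') \le \mathsf H(b) - \mathsf H(b') \le \lambda \big( |\partial_h \rho(t,h)| + |\partial_h \rho(t',h')| \big),
\end{equation*}
a contradiction. Hence $u \le v$, and $u = v$ by symmetry.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AT}
J.~R.~L. de~Almeida and D.~J. Thouless.
Stability of the Sherrington-Kirkpatrick solution of a spin glass model.
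\emph{J. Phys. A}, 11:983--990, 1978.

\bibitem{AL}
P.~M. Aronow and P.~Lopatto.
Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model.
Preprint, arXiv:2609.09103.

\bibitem{Bar}
J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, and L.~Zdeborov\'a.
Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula.
In \emph{Advances in Neural Information Processing Systems 29}, pages 424--432, 2016.

\bibitem{BM}
J.~Barbier and N.~Macris.
The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference.
\emph{Probab. Theory Related Fields}, 174:1133--1185, 2019.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration inequalities}.
Oxford University Press, 2013.

\bibitem{CGKLM}
H.-B. Chen, A.~Guionnet, J.~Ko, B.~Lacroix-A-Chez-Toine, and J.-C. Mourrat.
One-sided large deviations for the ground-state energy of spin glasses.
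Preprint, arXiv:2603.06368.

\bibitem{CMX}
H.-B. Chen, J.-C. Mourrat, and J.~Xia.
Statistical inference of finite-rank tensors.
arXiv:2104.05360, 2021.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential equations.
\emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{DAM}
Y.~Deshpande, E.~Abbe, and A.~Montanari.
Asymptotic mutual information for the binary stochastic block model.
In \emph{IEEE International Symposium on Information Theory}, pages 185--189, 2016.

\bibitem{DM}
T.~Dominguez and J.-C. Mourrat.
\emph{Statistical mechanics of mean-field disordered systems: a Hamilton-Jacobi approach}.
arXiv:2311.08976, 2023.

\bibitem{EK}
A.~El~Alaoui and F.~Krzakala.
Estimation in the spiked Wigner model: a short proof of the replica formula.
arXiv:1801.01593, 2018.

\bibitem{EKJ}
A.~El~Alaoui, F.~Krzakala, and M.~I. Jordan.
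Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model.
arXiv:1710.02903, 2017.

\bibitem{Eva}
L.~C. Evans.
\emph{Partial differential equations}.
American Mathematical Society, second edition, 2010.

\bibitem{Gue}
F.~Guerra.
Sum rules for the free energy in the mean field spin glass model.
\emph{Fields Inst. Commun.}, 30:161--170, 2001.

\bibitem{Kah}
J.-P. Kahane.
Sur le chaos multiplicatif.
\emph{Ann. Sci. Math. Qu\'ebec}, 9:105--150, 1985.

\bibitem{KXZ}
F.~Krzakala, J.~Xu, and L.~Zdeborov\'a.
Mutual information in rank-one matrix estimation.
In \emph{IEEE Information Theory Workshop}, pages 71--75, 2016.

\bibitem{LM}
M.~Lelarge and L.~Miolane.
Fundamental limits of symmetric low-rank matrix estimation.
\emph{Probab. Theory Related Fields}, 173:859--929, 2019.

\bibitem{Les}
T.~Lesieur, L.~Miolane, M.~Lelarge, F.~Krzakala, and L.~Zdeborov\'a.
Statistical and computational phase transitions in spiked tensor estimation.
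In \emph{IEEE International Symposium on Information Theory}, pages 511--515, 2017.

\bibitem{M1}
J.-C. Mourrat.
Hamilton-Jacobi equations for mean-field disordered systems.
arXiv preprint, November 2018.

\bibitem{M2}
J.-C. Mourrat.
Hamilton-Jacobi equations for finite-rank matrix inference.
arXiv:1904.05294, 2019.

\bibitem{Pan}
D.~Panchenko.
Exponential control of overlap in the replica method for $p$-spin Sherrington-Kirkpatrick model.
arXiv:math-ph/0701074, 2007.

\bibitem{Tal}
M.~Talagrand.
Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis.
\emph{J. Stat. Phys.}, 126:837--894, 2007.

\end{thebibliography}

\end{document}
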